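# On the number of switching steps in constant abs-linearization for elliptic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem; Optimal control; Abs-linearization; Finite element method; Active set methods; Lower bounds

**Abstract.** Constant abs-linearization turns the penalized optimal control problem for the obstacle problem into a smooth problem by prescribing a signature. A wrong signature has to be corrected by switching signs. We show that every rule which switches only at nodes violating the optimality condition needs exponentially many steps in the worst case. We consider the Laplacian on the unit square with zero obstacle, a uniform mesh of width $h$, piecewise linear states, piecewise constant controls and vertex quadrature for the penalty term. For small $h$ and penalty parameters $0\le\varepsilon\le\kappa_0h^2$, we construct data, depending on $h$ and $\varepsilon$, for which the discrete problem has exactly one local solution. Started from the recommended signature, every such rule needs more than $\exp(c\,h^{-1}\min\{h^{-1},\log(h^2/\varepsilon)\})$ steps to halve the control error. Here $c,\kappa_0>0$ are absolute constants. For $\varepsilon\le h^2e^{-1/h}$, the order $h^{-2}$ of the exponent is best possible.

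## 1. Introduction

This paper is concerned with the numerical solution of optimal control problems governed by the obstacle problem. Weiß and Weymuth [1] penalize the variational inequality and apply the constant abs-linearization (CAL) of [2]. The sign of the difference between the obstacle $\psi$ and the state $y$ is fixed to a signature $\bar\sigma$, which leaves a convex problem. They recommend the choice $\bar\sigma_\psi=\operatorname{sign}(\psi-y_d)$, where $y_d$ is the desired state. Their error estimates apply to the CAL problem under the assumption that the signature is the right one [1, Assumption 4.1(iii)].

The recommended signature can be wrong [1, Example 5.3]. One then switches signs where an optimality test fails and solves the next CAL problem, much as in the active signature method [3]. The design of an efficient switching strategy is left open in [1, Sections 3.2, 5 and 6].

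Our purpose is to determine how efficient such a strategy can be in the worst case. In each step it may reverse any nonempty set of signs at which the test fails. It may choose this set with full knowledge of the data and the solution.

We use the finite element spaces of [1] on a uniform mesh of the unit square, with $\psi=0$ and vertex quadrature for the nonsmooth term. For suitable mesh-dependent data, every strategy started at $\bar\sigma_\psi$ needs $\exp(c/h)$ CAL problems under the coupling $\varepsilon=\kappa h^2$ of [1, Corollary 4.10], provided that $\kappa$ is small. For exponentially small $\varepsilon$, and for the unpenalized problem, it needs $\exp(c/h^2)$ of them. Up to the constant in the exponent, this is the cost of trying all signatures. The examples have a unique local solution, so the delay is not caused by spurious minimizers.

Exponential lower bounds for pivoting methods go back to Klee and Minty [4]. Bounds valid for all pivot rules are known for local search in binary quadratic optimization [5–7]. They were recently obtained for the active-set method with polynomial objectives on the cube [8] and with convex objectives maximized over specially built polytopes [9]. These constructions choose the nonlinear part of the objective or the constraint matrix. In our setting both are dictated by the finite element method, and only the load and the desired state are free. For the obstacle problem itself, Papadopoulos and Hintermüller [10] observe and explain iteration counts of order $h^{-1}$ for the primal-dual active set strategy. We are not aware of an earlier superpolynomial lower bound for switching strategies applied to the control problem.

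The proof rests on the observation that, in the contact zone, the discrete adjoint state can evaluate Boolean circuits. Several ingredients are borrowed. The link between NOR circuits and greedy independent sets is classical, cf. [12], and so are planar crossovers [13,14]. Geometrically decreasing weights are used to simulate circuits in [5,11]. Our counter is a local, two-rail variant of the Chinese rings puzzle.

The remainder is organized as follows. Section 2 introduces the discrete problem and the admissible strategies. In Section 3 we describe the counter and embed it into the mesh. Section 4 contains the lower bound, and Section 5 collects conclusions and open questions.

## 2. Preliminaries

### 2.1. Notation and problem statement

Let $\Omega=(0,1)^2$, $\psi=0$, $\alpha>0$ and $1/h\in\mathbb N$. We divide $\Omega$ into squares of side $h$ and cut each of them along the direction $(1,1)$. The interior nodes form a set $\mathcal N$, which we identify with a subset of $\mathbb Z^2$. Two nodes are *adjacent* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Distances refer to the maximum norm on $\mathbb Z^2$.

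Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\{\xi_v\}$. Its elements are identified with their coefficient vectors. Let $U^h$ be the space of piecewise constant functions and $P^h$ the $L^2$-projection onto it. The vertex quadrature is $(y,\varphi)_h=h^2\sum_{v}y_v\varphi_v$. The letters $c,C$ denote positive absolute constants.

For $y_d\in V^h$ and $f\in U^h$, we consider problem (3.14) of [1] with this quadrature:

$$
\begin{aligned}
&\min_{(y,u)\in V^h\times U^h}\ J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2,\\
&\text{s.t.}\quad(\nabla y,\nabla\varphi)-\tfrac1\varepsilon(\max(0,-y),\varphi)_h=(u+f,\varphi)\quad\forall\varphi\in V^h.
\end{aligned}\tag{2.1}
$$

For a signature $\sigma\in\{-1,1\}^{\mathcal N}$, the problem CAL$(\sigma)$ is (2.1) with the additional constraints $\sigma_vy_v\le0$. Under these constraints $\max(0,-y_v)=-\frac12(1+\sigma_v)y_v$, so the state equation is linear. The signature $\bar\sigma_\psi$ of [1, Definition 3.5] equals $+1$ where $y_d\le0$ and $-1$ elsewhere.

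### 2.2. The discrete system

The stiffness matrix $A$ has the entry $4$ on the diagonal and $-1$ for horizontal and vertical neighbors. Let $B$ have the entry $3$ on the diagonal and $1$ for all adjacent nodes, and put $W=B+3I$. The mass matrix is $h^2W/12$. For $p\in V^h$ we have

$$
(P^hp,\xi_v)=\frac{h^2}{9}(Bp)_v,\qquad |p|_B^2:=p^TBp=\frac12\sum_T\Big(\sum_{v\text{ vertex of }T}p_v\Big)^2, \tag{2.2}
$$

where $T$ runs through the triangles. If all inner sums vanish, the zero boundary values propagate from triangle to triangle. Hence $B$ is positive definite.

Every control thus has a unique orthogonal decomposition $u=-9h^{-2}P^hp+u_0$ with $u_0\perp V^h$. The part $u_0$ does not act on the state, so it vanishes at every local solution and we omit it. We set

$$
\kappa=\frac{\varepsilon}{h^2},\qquad m=\frac{h^4}{108\alpha},\qquad F_v=(f,\xi_v),\qquad G=-mWy_d .
$$

Every pair of vectors $(F,G)$ arises from some data $(f,y_d)$.

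With $s=\max(0,y)$ and $\lambda=\max(0,-y)/\kappa$, the state equation becomes

$$
y=s-\kappa\lambda,\qquad \lambda=Ay+Bp-F. \tag{2.3}
$$

Up to a positive factor and an additive constant, (2.1) is the problem

$$
\min\ \Phi(s,\lambda)=\tfrac12p^TBp+\tfrac m2y^TWy+G^Ty\quad\text{s.t.}\quad s\ge0,\ \lambda\ge0,\ s^T\lambda=0. \tag{2.4}
$$

For $\kappa=0$ this is the control problem for the unpenalized discrete obstacle problem, which we include as the case $\varepsilon=0$.

The map $(s,\lambda)\mapsto(y,p)$ given by (2.3) is an affine bijection. Therefore $\Phi$ is a strictly convex quadratic function. Its partial gradients $\mu=\nabla_s\Phi$ and $q=\nabla_\lambda\Phi$ satisfy

$$
p=q+\kappa\mu,\qquad \mu=G-Ap+mWy. \tag{2.5}
$$

In these variables, CAL$(\sigma)$ imposes $s_v=0$ where $\sigma_v=+1$ and $\lambda_v=0$ where $\sigma_v=-1$. Its unique solution is characterized by (2.3), (2.5) and

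$$
\begin{aligned}
&s_v=0,\quad \lambda_v\ge0,\quad q_v\ge0,\quad\lambda_vq_v=0&&\text{if }\sigma_v=+1,\\
&\lambda_v=0,\quad s_v\ge0,\quad\mu_v\ge0,\quad s_v\mu_v=0&&\text{if }\sigma_v=-1.
\end{aligned}\tag{2.6}
$$

### 2.3. Switching sequences

**Definition 2.1.** A node $v$ is *violating* for $\sigma$ if the solution of CAL$(\sigma)$ satisfies $s_v=\lambda_v=0$ and $\min(\mu_v,q_v)<0$. A *switching sequence* is a sequence $\sigma^0,\sigma^1,\dots$ in which $\sigma^{t+1}$ arises from $\sigma^t$ by reversing the signs on a nonempty set of nodes that are violating for $\sigma^t$.

By (2.6), a node is violating exactly when its sign constraint is active and reversing this one sign lowers the optimal value. The absence of violating nodes is strong stationarity, cf. [15]. It plays the role of the test $r(\bar\sigma)\ge0$ in [1, Section 5]. The next lemma is standard.

**Lemma 2.2.** *The solution of CAL$(\sigma)$ is a local solution of (2.4) if and only if no node is violating. Every switching sequence has fewer than $2^{|\mathcal N|}$ steps.*

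*Proof.* At a violating node, increasing $s_v$ or $\lambda_v$ is a feasible descent direction.

Suppose that no node is violating, and consider a feasible point nearby. Where $s_v>0$, we have $\mu_v=0$, and $\lambda_v$ remains zero. Nodes with $\lambda_v>0$ are analogous. At all other nodes $\mu_v,q_v\ge0$. The first-order change of $\Phi$ is therefore nonnegative, and convexity gives local optimality.

After a switching step, the old solution is still feasible but fails (2.6). The optimal value thus decreases strictly, and no signature is repeated. □

## 3. Construction of the example

### 3.1. A counter

Let $n$ be a positive multiple of three and $e\in\{0,1\}^{2n}$. The pair $(e_{2k-1},e_{2k})$ is called *level* $k$. It *shows* $0$ if it equals $(1,0)$ and *shows* $1$ if it equals $(0,1)$. Otherwise it shows nothing.

Put $\rho_1=0$. Let $\rho_{k+1}=0$ if level $k$ shows $\rho_k$, and $\rho_{k+1}=1$ otherwise. The *requests* are

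$$
r_{2k-1}=1-\rho_k,\qquad r_{2k}=\rho_k .
$$

Note that $r_i$ depends only on $e_1,\dots,e_{i-1}$.

Level $k$ is *open* if the levels $k+1,k+2,k+3$, as far as they exist, show $1,0,0$, respectively. The *permit* $\pi_i$ equals $1$ if the level of bit $i$ is open, and $0$ otherwise. Bit $i$ is *movable* if

$$
(e_i,r_i)=(1,0)\qquad\text{or}\qquad(e_i,r_i,\pi_i)=(0,1,1).
$$

We write $\operatorname{Fib}$ for the Fibonacci numbers, with $\operatorname{Fib}(0)=0$ and $\operatorname{Fib}(1)=1$.

**Lemma 3.1.**

1. *The only vector without a movable bit is $e^*=(1,0,1,0,\dots,1,0)$.*
2. *Let $e^0=0$, and let each $e^{t+1}$ differ from $e^t$ only in bits that are movable for $e^t$. For $k\le n-2$, both bits of level $k$ vanish for all $t\le\operatorname{Fib}(n-k-2)$.*

*Proof.* 1. Every level $k$ shows $\rho_k$ if and only if $e=e^*$, and then no bit is movable. For $e\ne e^*$, let $k$ be the last level that does not show $\rho_k$. The subsequent levels show $1,0,0,\dots$, so level $k$ is open. One of its bits differs from its request and is therefore movable.

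2. A bit can pass from $0$ to $1$ only while its level is open. Hence a level that shows $0$ at one time and $1$ at another is open at some time in the closed interval between them. We claim that, for $k\le n-1$,

$$
\text{level $k$ open at time $t$, level $k+1$ open at time $t'$}\quad\Longrightarrow\quad|t-t'|\ge\operatorname{Fib}(n-k-1). \tag{3.1}
$$

We use downward induction, the case $k=n-1$ being trivial. For $k\le n-2$, level $k+2$ shows $0$ at time $t$ and $1$ at time $t'$. This settles $k=n-2$ and yields a time $t''$ between $t$ and $t'$ at which level $k+2$ is open.

If $k\le n-3$, level $k+3$ shows $0$ at time $t$ and $1$ at time $t''$. It is thus open at a time $t'''$ between these two. The induction hypothesis gives

$$
|t-t'|\ge|t'''-t''|+|t''-t'|\ge\operatorname{Fib}(n-k-3)+\operatorname{Fib}(n-k-2),
$$

which proves (3.1).

If a bit of level $k$ is nonzero at time $t$, this level was open earlier. At that moment the levels $k+1$ and $k+2$ each contained a nonzero bit. Both were therefore open at times in $[0,t)$, and (3.1) implies $t>\operatorname{Fib}(n-k-2)$. □

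### 3.2. Embedding the counter into the mesh

A *switch* consists of a *center* $x$ and three *ports* $a,b,o$ with

$$
a=x-(1,1),\qquad\{b,o\}=\{x+(1,0),\,x+(0,1)\}.
$$

The ports are adjacent to $x$ but not to each other. The two choices for $b$ give both cyclic orders of the ports.

**Definition 3.2.** A *network* consists of switches $(x_i,a_i,b_i,o_i)$, $1\le i\le2n$, and further nodes called *gates*, with the following properties.

1. The only network nodes adjacent to a center are its ports.
2. Apart from its center, each port is adjacent to exactly one network node. These nodes are distinct gates, denoted by $a_i',b_i',o_i'$.
3. All mesh edges between gates are oriented, without directed cycles. The gates $a_i',b_i'$ have no successors. The port $o_i$ counts as a predecessor of $o_i'$.
4. Given $e$, assign the value $1-e_i$ to $o_i$. Assign to a gate the value $1$ if all its predecessors have value $0$, and $0$ otherwise. Then, for every $e$, the gate $a_i'$ has value $1-r_i$ and the gate $b_i'$ has value $1-\pi_i$.

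All other nodes are *background nodes*.

**Lemma 3.3.** *There are absolute constants $L\in\mathbb N$ and $\theta\in(0,1/300)$ with the following property. Let $Q_0,\dots,Q_{2n}\subset\mathcal N$ be disjoint blocks of $L\times L$ nodes such that consecutive blocks meet along a full side. Then their union contains a network whose gates can be given amplitudes $\beta_v$ such that, with $\eta=\theta^{13}$:*

1. *All nodes within distance two of $x_i$ lie in $Q_i$.*
2. *A gate $v\in Q_i$ satisfies $c\theta^i\le\beta_v\le C\theta^i$, and its value depends only on the bits $e_j$ with $j\le i+11$.*
3. *If the gate $w$ is a predecessor of $v$, then $\beta_w\ge4\beta_v$.*
4. *$\beta_{a_i'}\ge300\,\theta^i$, $\ \beta_{o_i'}\le\theta^i/4$ and $\beta_{b_i'}=300\,\eta\theta^i$.*

*Proof. Step 1: a planar drawing.* Every Boolean map is computed by an acyclic NOR circuit drawn without crossings in a rectangle, with inputs on the left and outputs on the right in any prescribed order [13,14]. Indeed, a crossing of signals $X,Y$ can be replaced by forming $Z=X\oplus Y$ and then $X\oplus Z$ and $Z\oplus Y$. Each exclusive or is the negation of the planar circuit

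$$
\operatorname{NOR}\big(\operatorname{NOR}(X,N),\operatorname{NOR}(N,Y)\big),\qquad N=\operatorname{NOR}(X,Y).
$$

Inserting double negations reduces all vertex degrees to at most three.

Place such circuits $\mathcal C_0,\dots,\mathcal C_{2n}$ in a row, joined by a bus of twelve wires. For $i\ge1$, the circuit $\mathcal C_i$ reads $e_i$ from $o_i$. Through the bus it receives $\rho_{\lceil i/2\rceil}$ and $e_{i-11},\dots,e_{i-1}$, where missing bits are zero. For $i<2n$, it computes the next bus signals and sends $1-r_{i+1}$ to $a_{i+1}'$. The circuit $\mathcal C_0$ produces the initial constants.

Switch $i$ lies beside the bus between $\mathcal C_{i-1}$ and $\mathcal C_i$. The switches $6g-5,\dots,6g$ form group $g$. They are placed above the bus for odd $g$ and below it for even $g$.

The permits of group $g$ are computed in $\mathcal C_{\min(6g+6,2n)}$, which has all the necessary bits. Six nested wires carry them back to the switches, on the side of group $g$. These wires do not meet group $g+1$ or its wires, which lie on the other side. They also stay to the left of the switches and permit wires of group $g+2$. Hence the drawing is planar.

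*Step 2: transfer to the mesh.* Cut the drawing vertically into pieces, where piece $i$ contains switch $i$ (for $i\ge1$), the circuit $\mathcal C_i$ and the passing wires. Only finitely many kinds of pieces occur, independently of $n$.

For each kind and each ordered pair of distinct sides of a square, redraw the piece in the square, preserving orientation. Use axis-parallel polygonal wires that meet the two sides perpendicularly at equidistant points. Magnify these finitely many drawings to a common large size $L$, so that disjoint parts are far apart in the mesh.

Realize each vertex of degree three by a translate of $\{0,(1,0),(0,1),(-1,-1)\}$ and each wire by a mesh path. Omit a corner of a path whenever its two neighbors on the path are adjacent. Then no unintended adjacencies occur.

The inner nodes of a wire act as negations, so only the parity of its length matters. This parity can be changed by replacing a horizontal stretch $(0,0),(1,0),(2,0),(3,0)$ with $(0,0),(1,1),(2,1),(3,1),(3,0)$, or by the mirror image for a vertical stretch. Putting piece $i$ into $Q_i$ gives a network with property 1.

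*Step 3: amplitudes.* Assign the index $i$ to the gates of $\mathcal C_i$, of the wires leaving it, and of the wire from $o_i$. These gates lie in $Q_{i-11},\dots,Q_{i+1}$, and their values depend only on $e_1,\dots,e_i$. Their number is at most an absolute constant $D$. Number them by $d(v)\in\{1,\dots,D\}$, increasingly along directed edges, and put

$$
\theta=4^{-D}/300,\qquad\beta_v=4^{-d(v)}\theta^i\in[300\,\theta^{i+1},\theta^i/4].
$$

Finally, redefine $\beta_{b_i'}=300\,\theta^{i+13}$. The predecessor of $b_i'$ has index at most $i+11$, hence amplitude at least $300\,\theta^{i+12}$. Since $a_i'$ has index $i-1$ and $o_i'$ has index $i$, properties 2–4 follow. □

We arrange the blocks in consecutive columns of $H\ge1$ blocks, running alternately upwards and downwards. Define the weights

$$
R=\theta^{-2H},\qquad\omega_v=\max_{0\le i\le2n}\theta^iR^{-\operatorname{dist}(v,Q_i)}.
$$

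For $v\in Q_j$ we have $|i-j|\le2H\operatorname{dist}(v,Q_i)$. Consequently,

$$
\omega_v=\theta^j\ \text{ on }Q_j,\qquad\omega_v\le R\,\omega_w\ \text{ for adjacent }v,w,\qquad\sum_v\omega_v^2\le C. \tag{3.2}
$$

### 3.3. The limit system

We now choose preliminary data. Put $F_v=3\beta_v$ at gates and $F_v=-6\omega_v$ at background nodes. At switch $i$, put

$$
(F_x,F_a,F_b,F_o)=\theta^i\,(3,\ 30,\ -3+180\eta,\ 0),\qquad G_x=-\theta^i(13+176\eta). \tag{3.3}
$$

Away from the centers, let $G=0$. Then $|F_v|+|G_v|\le C\omega_v$ at all nodes.

For $e\in\{0,1\}^{2n}$, the signature $\sigma(e)$ equals $-1$ at the centers $x_i$ with $e_i=0$, and $+1$ at all other nodes. We first solve the optimality system with $\kappa=m=0$.

**Lemma 3.4.** *Let $\kappa=m=0$. For every $e$, the system (2.3), (2.5), (2.6) with $\sigma=\sigma(e)$ has a solution in which each node has one of the following types:*

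- *type I: $s_v=q_v=0$ and $\lambda_v\ge c\omega_v$;*
- *type II: $s_v=\lambda_v=0$ and $|q_v|\ge c\omega_v$;*
- *type III: $\lambda_v=\mu_v=0$ and $s_v\ge c\omega_v$.*

*Only centers can have type III. The center $x_i$ has type II exactly when bit $i$ is movable. In that case $q_{x_i}\mu_{x_i}<0$ and $|\mu_{x_i}|\ge c\omega_{x_i}$. Each connected component of the nodes of types II and III is a single gate or is contained in one switch.*

*Proof.* Here $y=s$ and $q=p$. Put $s=0$ away from the centers and $p=0$ on the background. At a gate, let $p_v=\beta_v$ if its value is $1$, and $p_v=0$ otherwise. As the only exception, put $p_{b_i'}=0$ whenever $e_i=r_i=0$. At switch $i$ we use the following values, in units of $\theta^i$.

| Case | $(e_i,r_i,\pi_i)$ | $s_x$ | $p_x$ | $p_a$ | $p_b$ | $p_o$ |
|---|---|---|---|---|---|---|
| 1 | $(1,1,\text{any})$ | $0$ | $0$ | $10$ | $0$ | $0$ |
| 2 | $(1,0,\text{any})$ | $0$ | $1$ | $0$ | $0$ | $0$ |
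| 3 | $(0,1,0)$ | $21\eta$ | $-3-39\eta$ | $11+13\eta$ | $0$ | $1+20\eta$ |
| 4 | $(0,1,1)$ | $0$ | $-3-30\eta$ | $11+10\eta$ | $70\eta$ | $1+10\eta$ |
| 5 | $(0,0,\text{any})$ | $\frac{77-14\eta}{35}$ | $-\frac{94+872\eta}{35}$ | $0$ | $\frac{22+2386\eta}{35}$ | $\frac{57+286\eta}{35}$ |

Define $\lambda$ and $\mu$ by (2.3) and (2.5). Note that $p\ge0$ away from the centers.

*Switches.* In the same units,

$$
\begin{aligned}
\lambda_x&=4s_x+3p_x+p_a+p_b+p_o-3,\\
\mu_x&=-13-176\eta-4p_x+p_b+p_o,\\
\lambda_a&=3p_a+p_x+p_{a'}-30,\\
\lambda_b&=3p_b+p_x-s_x+p_{b'}+3-180\eta,\\
\lambda_o&=3p_o+p_x-s_x+p_{o'}.
\end{aligned}
$$

We have $p_{a'}=0$ if $r_i=1$, and $p_{a'}\ge300$ otherwise. Likewise, $p_{o'}=0$ if $e_i=0$, and $p_{o'}\ge c$ otherwise. Moreover, $p_{b'}=300\eta$ in case 3 and $p_{b'}=0$ in cases 4 and 5. Substitution gives the following values.

| Case | $\lambda_x$ | $\mu_x$ | $\lambda_a$ | $\lambda_b$ | $\lambda_o$ | Type of $x$ |
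|---|---|---|---|---|---|---|
| 1 | $7$ | $-13-176\eta$ | $0$ | $\ge2$ | $\ge c$ | I |
| 2 | $0$ | $-17-176\eta$ | $\ge1$ | $\ge2$ | $\ge1$ | II |
| 3 | $0$ | $0$ | $0$ | $60\eta$ | $0$ | III |
| 4 | $0$ | $24\eta$ | $0$ | $0$ | $0$ | II |
| 5 | $0$ | $0$ | $\ge1$ | $0$ | $0$ | III |

This proves (2.6) and the asserted bounds on the switches. Cases 2 and 4 are exactly those in which the bit is movable.

*Gates.* At a gate, $\lambda_v=3p_v+\sum_wp_w-3\beta_v$, where the sum runs over the adjacent nodes. None of these is a center.

If $p_v=\beta_v$, then $p$ vanishes at all predecessors and successors. By the first table it also vanishes at an adjacent port. Thus $\lambda_v=0$.

If the gate has value $0$, some predecessor $w$ has $p_w\ge4\beta_v$ by Lemma 3.3, and so $\lambda_v\ge\beta_v$. For the exceptional gate in case 5, we have $\lambda_{b'}\ge(22/35-900\eta)\theta^i\ge\theta^i/2$.

*Background.* A background node is adjacent to at most one center, which then lies in the same block. The contribution of this center to $\lambda_v$ is at least $p_x-s_x\ge-5\omega_v$. Hence $\lambda_v\ge\omega_v$.

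Finally, all neighbors of a gate of type II have type I. This gives the assertion on the components. □

We denote the vector $p$ of this solution by $\hat p(e)$.

## 4. Lower bounds

We first pass from the limit system to the actual CAL problems. The amplitudes vary exponentially across the mesh, so the perturbation is estimated in a weighted norm.

**Lemma 4.1.** *There is an absolute constant $\delta\in(0,1)$ such that the following holds if $m+\kappa R^7\le\delta$. For every $e$, the solution of CAL$(\sigma(e))$ for the preliminary data has the types and signs given in Lemma 3.4, with a smaller constant $c$. Its vector $p(e)$ satisfies*

$$
|p(e)-\hat p(e)|_B\le\theta/16 .
$$

*Proof.* Fix $e$. At each node, set two of the variables $s_v,\lambda_v,q_v,\mu_v$ to zero according to its type. After eliminating $y$ and $p$, equations (2.3) and (2.5) form a square linear system

$$
\mathcal L(\kappa,m)\,z=(F,G)
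$$

for the remaining variables $z$. We use the norm $\|z\|_\omega=\max_v|z_v|/\omega_v$.

Let $\kappa=0$ and $0\le m\le1$. The equations for $p$ and $s$ decouple over the components $Z$ of the nodes of types II and III. The matrix of a component is $B_{ZZ}$ or, if $Z$ contains a center $x$ of type III,

$$
\begin{pmatrix}B_{ZZ}&A_{Zx}\\A_{xZ}&-6m\end{pmatrix}.
$$

These matrices are invertible, because $B_{ZZ}$ is positive definite and $A_{Zx}\ne0$. Only finitely many shapes $Z$ occur, so the inverses are uniformly bounded and uniformly Lipschitz continuous in $m$. The remaining variables $\lambda_v,\mu_v$ are given explicitly by (2.3) and (2.5).

Thus $\mathcal L(0,m)^{-1}$ has bounded entries and couples only nodes at distance at most three. By (3.2), the induced norms satisfy

$$
\|\mathcal L(0,m)^{-1}\|_\omega\le CR^3,\qquad\|\mathcal L(\kappa,m)-\mathcal L(0,m)\|_\omega\le C\kappa R .
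$$

For $\kappa=0$, the parameter $m$ affects the solution only within distance two of a center, where $\omega$ is constant. Hence $\|z(0,m)-z(0,0)\|_\omega\le Cm$. Since $\|(F,G)\|_\omega\le C$, a Neumann series shows for small $\delta$ that $z(\kappa,m)$ exists, with

$$
\|z(\kappa,m)\|_\omega\le CR^3,\qquad\|z(\kappa,m)-z(0,0)\|_\omega\le C(m+\kappa R^7)\le C\delta .
$$

For small $\delta$, all inequalities of Lemma 3.4 therefore persist. In particular (2.6) holds, so $z(\kappa,m)$ is the CAL solution.

Finally, $p=q+\kappa\mu$ gives $|p_v(e)-\hat p_v(e)|\le C\delta\omega_v$. The last assertion follows from (3.2) after decreasing $\delta$. □

Next we modify the data. This removes all violations away from the centers and produces the required initial signature.

**Lemma 4.2.** *Let $m+\kappa R^7\le\delta$, with $\delta$ decreased if necessary. There are data $f\in U^h$ and $y_d\in V^h$ with the following properties.*

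1. *The violating nodes for $\sigma(e)$ are exactly the centers of the movable bits of $e$.*
2. *The solution of CAL$(\sigma(e^*))$ is the only local solution of (2.4).*
3. *$\bar\sigma_\psi=\sigma(0)$.*
4. *The optimal controls $u(e)$ of CAL$(\sigma(e))$ satisfy $\|u(e)-u(e')\|_{L^2(\Omega)}=3h^{-1}|p(e)-p(e')|_B$, with $p(e)$ from Lemma 4.1.*

*Proof.* Let $\zeta=-1$ at the centers and $\zeta=1$ elsewhere. For $K>0$, put $\Gamma=KW\zeta$. Then $\Gamma=0$ at the centers and $\Gamma\ge5K$ elsewhere. Replace the preliminary data by

$$
\tilde F=F+\kappa B\Gamma,\qquad\tilde G=G+(I+\kappa A)\Gamma .
$$

For fixed $(s,\lambda)$, equations (2.3) and (2.5) show that $p$ changes by $\kappa\Gamma$, that $\mu$ changes by $\Gamma$, and that $q$ is unchanged. Up to a constant, the new objective is $\Phi+\Gamma^Ts$.

For $\sigma(e)$, the conditions (2.6) involve $\mu$ only at centers. The solutions $(s,\lambda)$ of these CAL problems are therefore unchanged. Assertion 4 follows from (2.2), since the shift $\kappa\Gamma$ cancels in differences.

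The origin is feasible for every signature. Thus every CAL solution for the new data satisfies

$$
\Phi(s,\lambda)\le\Phi(s,\lambda)+\Gamma^Ts\le\Phi(0,0).
$$

These solutions lie in a bounded set that does not depend on $K$. For large $K$, all of them have $\mu_v>0$ away from the centers. Together with Lemma 4.1, this proves assertion 1.

By convexity, a local solution of (2.4) solves every CAL problem for which it is feasible. It therefore has $\mu_v>0$, and hence $s_v=0$, away from the centers. Consequently it is feasible for some CAL$(\sigma(e))$ and solves it. By Lemmas 2.2 and 3.1, the solution of CAL$(\sigma(e))$ is a local solution exactly for $e=e^*$. This is assertion 2.

The new desired state is

$$
y_d=-m^{-1}\big[W^{-1}G+K(\zeta+\kappa W^{-1}AW\zeta)\big].
$$

The spectrum of $W$ lies in $[3,12]$. The series $W^{-1}=\frac1{12}\sum_{j\ge0}(I-W/12)^j$ yields the familiar decay estimate $|(W^{-1})_{vw}|\le C(3/4)^{\operatorname{dist}(v,w)}$, cf. [16]. Thus $\|\kappa W^{-1}AW\zeta\|_\infty\le C\delta\le1/2$ for small $\delta$. For large $K$, the vector $y_d$ has the signs of $-\zeta$, which proves assertion 3. □

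We can now prove the main result. For $\varepsilon=0$ we set $\log(h^2/\varepsilon)=\infty$.

**Theorem 4.3.** *There are absolute constants $c,\kappa_0>0$, and for every $\alpha>0$ a number $h_0>0$, with the following property. For all $h\le h_0$ and $0\le\varepsilon\le\kappa_0h^2$, there exist $f\in U^h$ and $y_d\in V^h$ such that:*

1. *Problem (2.1) has exactly one local solution $(y^*,u^*)$.*
2. *For every switching sequence with $\sigma^0=\bar\sigma_\psi$, the optimal controls $u^t$ of CAL$(\sigma^t)$ satisfy*

$$
\|u^t-u^*\|_{L^2(\Omega)}\ge\tfrac12\|u^0-u^*\|_{L^2(\Omega)}>0\qquad\text{for all }\ t\le\exp\Big(\frac ch\min\Big\{\frac1h,\ \log\frac{h^2}{\varepsilon}\Big\}\Big).
$$

*Proof.* Put $\kappa_0=\min\{\delta^2/4,\theta^{28}\}$ and

$$
M=\Big\lfloor\frac{h^{-1}-1}{L}\Big\rfloor,\qquad H=\min\Big\{M,\ \Big\lfloor\frac{\log(1/\kappa)}{28\log(1/\theta)}\Big\rfloor\Big\}.
$$

For small $h$ we have $H\ge1$ and $m\le\delta/2$. Moreover, $\kappa R^7=\kappa\theta^{-14H}\le\sqrt\kappa\le\delta/2$.

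Let $n$ be the largest multiple of three with $2n+1\le MH$. The blocks then fit into $\mathcal N$, and for small $h$,

$$
n\ge c\,h^{-1}\min\{h^{-1},\log(1/\kappa)\}. \tag{4.1}
$$

Take the data of Lemma 4.2. Assertion 1 holds with $u^*=u(e^*)$. By induction, every switching sequence starting from $\bar\sigma_\psi$ has the form $\sigma^t=\sigma(e^t)$, where $e^0=0$ and only movable bits are changed.

We first bound the initial error. Since $r_1=1$, the first switch is in case 3 or 4 for $e=0$, and in case 1 for $e=e^*$. Consider a triangle with vertices $x_1$ and $o_1$. Its third vertex is a background node. The sum of $\hat p(0)-\hat p(e^*)$ over the three vertices is at most $-2\theta$. By (2.2) and Lemma 4.1,

$$
|p(0)-p(e^*)|_B\ge\sqrt2\,\theta-\theta/8\ge\theta. \tag{4.2}
$$

Now suppose that the bits in the first $k$ levels of $e$ vanish. By Lemma 3.3, $\hat p(e)=\hat p(0)$ on $Q_i$ for $i\le2k-11$. Both vectors are bounded by $C\theta^i$ on $Q_i$ and vanish outside the blocks. Hence $|\hat p(e)-\hat p(0)|_B\le C\theta^{2k}$. Fix an absolute constant $k$ for which this bound is at most $\theta/8$. Lemma 4.1 then gives

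$$
|p(e)-p(0)|_B\le\theta/4. \tag{4.3}
$$

By Lemma 3.1, estimate (4.3) applies to $e=e^t$ for all $t\le\operatorname{Fib}(n-k-2)$. For these $t$, Lemma 4.2 together with (4.2) yields

$$
\|u^t-u^0\|_{L^2(\Omega)}\le\tfrac14\|u^0-u^*\|_{L^2(\Omega)},\qquad u^0\ne u^* .
$$

The triangle inequality gives the asserted error bound. Since $\operatorname{Fib}(n-k-2)\ge\exp(cn)$ for large $n$, estimate (4.1) completes the proof. □

Let $N(h,\varepsilon)$ be the number of steps in a shortest switching sequence from $\bar\sigma_\psi$ to a local solution, maximized over all data $(f,y_d)\in U^h\times V^h$. This is the worst-case cost of the best possible strategy. Theorem 4.3 and Lemma 2.2 have the following consequence.

**Corollary 4.4.** *Let $\alpha>0$, and let $h$ be sufficiently small. If $0\le\varepsilon\le\kappa_0h^2$, then $N(h,\varepsilon)\ge2^{c/h}$. If $0\le\varepsilon\le h^2e^{-1/h}$, then*

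$$
2^{c/h^2}\le N(h,\varepsilon)<2^{1/h^2}.
$$

**Remark 4.5.** In [1], the sign constraints are replaced by a quartic penalty. With vertex quadrature it reads $\nu h^2\sum_v\max(\sigma_vy_v,0)^4$. For $\varepsilon>0$, call a node violating if the penalized solution satisfies $\sigma_vy_v\ge0$ and $\min(\mu_v,q_v)<0$. The lower bound on the number of steps then holds for every fixed $\nu>0$.

Indeed, as $\nu\to\infty$, the penalized solutions converge to the CAL solutions. For the finitely many signatures $\sigma(e)$, all signs in Lemmas 4.1 and 4.2 are strict. For large $\nu$, the sign constraint therefore holds strictly at nodes of types I and III. At nodes of type II its multiplier is positive, so stationarity forces $\sigma_vy_v>0$. Hence the violating nodes are the same as before. Finally, multiplying the data by $\tau>0$ leaves $\bar\sigma_\psi$ unchanged and is equivalent, after rescaling the solution, to replacing $\nu$ by $\tau^2\nu$.

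## 5. Conclusion

We have studied the successive solution of CAL problems for the Laplacian on the unit square with zero obstacle and vertex quadrature. For $\varepsilon\le\kappa_0h^2$, no strategy that switches only violating nodes and starts from $\bar\sigma_\psi$ admits a bound on the number of steps that is polynomial in $1/h$ and uniform in the data. This remains true for problems with a unique local solution, and even if the control error only has to be halved. For exponentially small $\varepsilon$, the best such strategy has worst-case cost $2^{\Theta(h^{-2})}$.

The examples depend on the mesh and contain exponentially different scales. They do not contradict the good performance reported in [1] for fixed data. The theorem also does not cover strategies that reverse signs at nodes which pass the optimality test. In particular, it applies to the multiplier heuristic of [1, Section 5] only as long as that heuristic selects violating nodes. A method with a polynomial worst-case bound would have to make such additional changes or start from another signature.

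It remains open whether the exponent $h^{-2}$ is also attained when $\varepsilon/h^2$ is a fixed positive number, and whether exponential lower bounds hold for $\varepsilon\gg h^2$.
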